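# Dynamically Consistent Objective and Subjective Rationality with Heterogeneous Risk Attitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A board of expected utility experts evaluates policies with monetary outcomes. A policy is accepted in place of a sure amount only if no expert objects. Bastianello, Faro and Santos showed how to make this rule dynamically consistent when the experts share one utility function: their set of beliefs is replaced by its rectangular hull.

I solve the problem for experts who also differ in risk attitude. Information is a finite partition with at least two cells, whose probabilities are bounded away from zero across experts. The revised unanimity rule may be any monotone, independent preorder that keeps every veto and has a continuous precautionary completion. A dynamically consistent revision exists if and only if some utility is more risk averse than every expert. The minimal revision is then unique. It adds experts whose beliefs form the rectangular hull and whose utility is the least upper bound of the original utilities in the Arrow–Pratt order. The key step is that dynamic consistency for this one partition forces the completion to be Maxmin with a single utility.

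## 1 Introduction

A Decision Maker (DM) has to choose a flood protection plan and consults a board of experts. The experts may disagree about how likely a flood is. They may also disagree about how much should be paid to avoid a loss of known probability. A cautious DM can follow the board when it is unanimous and, otherwise, value each plan at the lowest certainty equivalent that any member gives it.

For experts who disagree only about probabilities, Gilboa, Maccheroni, Marinacci and Schmeidler [11] (GMMS henceforth) gave foundations for this procedure. Unanimity is then a Bewley preference [2], and its completion is a Maxmin preference [12]. Faro and Lefort [7] characterized prior-by-prior updating in that model. With such updating, the DM may choose a plan today that she will reject tomorrow whatever she learns. Bastianello, Faro and Santos [1] (BFS henceforth) proposed to cure this by giving a veto to additional experts. Their main theorem identifies the enlarged board with the rectangular hull of the original beliefs, in the sense of Sarin and Wakker [18] and Epstein and Schneider [6]. It assumes that all experts have the same utility and that the revised rule is again a Bewley preference.

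This paper removes both assumptions, for lotteries over an open interval of monetary prizes. The first matters because disagreement about risk is a separate source of inconsistency. Two experts with the *same* prior can lead the DM to sure regret, and taking the rectangular hull then changes nothing. The second matters because, with many utilities, it is unclear what a new expert should look like. She might, for instance, use one member's utility after one signal and another member's after another. I therefore allow any revised rule that is monotone and independent, preserves the original vetoes, and has a continuous precautionary completion. As in BFS, information is a finite partition whose cells have probabilities bounded away from zero.

Theorem 1 describes all the dynamically consistent decision rules that can be reached in this way. There is one if and only if the experts' utilities have an upper bound in the order "more risk averse than". In that case there is a unique minimal revision. Its new experts hold the beliefs in the rectangular hull, and they all use the *least* upper bound of the original utilities. For smooth utilities with positive derivatives, its Arrow–Pratt coefficient at each wealth level is the supremum of the board's coefficients at that level. With a common utility, the formula of BFS is recovered.

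The proof rests on Theorem 2. If a continuous precautionary completion is dynamically consistent for one partition, even one with only two cells, then it is Maxmin with a single utility. Expected utility for lotteries and certainty independence, which are assumed in [6], are here conclusions. Classical derivations of expected utility from dynamic principles impose them on all compound lotteries, as in Segal [19], or on all events, as in Ghirardato [9]. One partition gives much less to work with, and it leaves room for ambiguity.

Several ingredients are borrowed. Unanimity over probability–utility pairs is studied by Galaabaatar and Karni [8] and Riella [17]. Completion by the lowest certainty equivalent comes from Cerreia-Vioglio, Dillenberger and Ortoleva [3], and the mixing property behind it is Dillenberger's [4] negative certainty independence. Least upper bounds of utilities are constructed, in the language of quasi-arithmetic means, by Pasteczka [16] for $C^2$ functions and by Kiss and Pasteczka [14] for $C^1$ functions. Lemma 2 gives the version without smoothness that is needed here.

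Section 2 fixes notation. Section 3 presents the decision rule and an example of inconsistency. Section 4 states the results, and Section 5 concludes. Proofs are in the Appendix.

## 2 Framework and Notation

Let $S$ be a set of states with a $\sigma$-algebra $\Sigma$, and let $Z\subseteq\mathbb R$ be a nonempty open interval of *prizes*. The set of finitely supported lotteries on $Z$ is $X$, and $\delta_z$ pays $z$ for sure. The set of *acts* $\mathcal F$ consists of the measurable maps $S\to X$ with finitely many values. Lotteries are identified with constant acts, and acts are mixed state by state. The act $fEg$ equals $f$ on $E$ and $g$ elsewhere.

A *utility* is a continuous, strictly increasing $u:Z\to\mathbb R$, extended to $X$ by expectation. As in Pratt [15], $v$ is *more risk averse* than $u$, written $v\trianglerighteq u$, if $u\circ v^{-1}$ is convex.

The set $\Delta$ of finitely additive probabilities on $\Sigma$ carries the topology of eventwise convergence. The Bayesian update of $P$ given $E$ is $P^E$, and $\mathcal D^E=\{P^E:P\in\mathcal D\}$.

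Information is a measurable partition $\mathcal P=\{E_1,\dots,E_n\}$ with $n\ge2$. A set $\mathcal D\subseteq\Delta$ is *positive* if $P(E_i)>0$ for all $P\in\mathcal D$ and all $i$. Its *rectangular hull* is then
$$
r_{\mathcal P}(\mathcal D)=\Big\{\sum_{i=1}^nP_0(E_i)P_i^{E_i}:\ P_0,P_1,\dots,P_n\in\mathcal D\Big\}.
$$
A set is *rectangular* if it is positive and equal to its rectangular hull.

A *preference relation* is a reflexive, transitive relation $\succsim$ on $\mathcal F$ such that $\delta_z\succsim\delta_{z'}$ if and only if $z\ge z'$. Write $f_k\to f$ if, on each cell of some finite measurable partition of $S$,
$$
f_k=\sum_{j=1}^J p_{jk}\delta_{z_{jk}},\qquad f=\sum_{j=1}^J p_j\delta_{z_j},\qquad p_{jk}\to p_j,\quad z_{jk}\to z_j,
$$
with $J$ independent of $k$. A preference relation is *continuous* if its upper and lower contour sets are closed under these limits.

## 3 Unanimity, Precaution and Dynamic Consistency

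### 3.1 Completion of a unanimity rule with many utilities

An *expert* is a pair $(P,u)$ of a probability and a utility. A *board* is a nonempty set $\Phi$ of experts. Its *unanimity rule* is
$$
f\succsim^*g\iff\int u(f)\,dP\ge\int u(g)\,dP\quad\text{for all }(P,u)\in\Phi .
$$
Let $\mathcal U$ be the set of utilities appearing in $\Phi$, and let $\mathcal C$ be the closed convex hull of the probabilities appearing in $\Phi$. The board need not be finite or a product set. When $\mathcal U=\{u\}$, the rule is the *Bewley preference* represented by $(u,\mathcal C)$.

Every unanimity rule satisfies the next two axioms.

**Independence.** For all $f,g,h\in\mathcal F$ and $\lambda\in(0,1)$, $f\succsim g$ if and only if $\lambda f+(1-\lambda)h\succsim\lambda g+(1-\lambda)h$.

**Monotonicity.** If $f(s)\succsim g(s)$ for all $s\in S$, then $f\succsim g$.

Call any preference relation satisfying them an *objective preference*. In contrast with GMMS, it need not be complete on lotteries. No representation is assumed.

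A *precautionary completion* of an objective preference $\succsim$ is a complete, continuous preference relation $\succsim^\#$ satisfying the following axioms.

**Consistency.** If $f\succsim g$, then $f\succsim^\#g$.

**Default to Certainty.** For all $f\in\mathcal F$ and $z\in Z$, if not $f\succsim\delta_z$, then $\delta_z\succ^\#f$.

These are the axioms of GMMS, with the default restricted to sure prizes as in [3]. The restriction is necessary: otherwise each of two incomparable lotteries would be strictly preferred to the other. For a Bewley preference it makes no difference, since every lottery is indifferent to a prize.

Together the axioms give
$$
f\succsim\delta_z\iff f\succsim^\#\delta_z. \tag{1}
$$
Every act has a certainty equivalent under $\succsim^\#$ (see the Appendix), so there is at most one precautionary completion. For a finite board it ranks acts by
$$
\min_{(P,u)\in\Phi}u^{-1}\Big(\int u(f)\,dP\Big).
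$$

Finally, let $v$ be a utility and let $\mathcal D\subseteq\Delta$ be nonempty, convex and compact. The *Maxmin preference* $(v,\mathcal D)$ ranks acts by $\min_{Q\in\mathcal D}\int v(f)\,dQ$.

### 3.2 Dynamic (in)consistency without ambiguity

The following condition on a complete preference relation $\succsim^\#$ is the one used by BFS. It does not presuppose an updating rule.

**Dynamic Consistency.** For each $E\in\mathcal P$ there is a preference relation $\succsim_E^\#$ such that $f\succsim_E^\#g\iff fEg\succsim^\#g$ for all $f,g\in\mathcal F$.

Because $\succsim^\#_E$ strictly prefers larger prizes, no cell is null.

**Example 1.** Let $Z=\mathbb R$ and $\mathcal P=\{E,E^c\}$. Two experts share a prior $P$ with $P(E)=1/2$. Their utilities are
$$
u_1(z)=\min\{2z,z+20\},\qquad u_2(z)=\min\{2z,z+40\}.
$$
Let $p=\frac12\delta_0+\frac12\delta_{40}$ and $q=\frac12\delta_{20}+\frac12\delta_{60}$. The two plans are $f=pEq$ and $g=\delta_{16}E\delta_{36}$. Their certainty equivalents are:

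| | $f$, expert 1 | $f$, expert 2 | $g$, expert 1 | $g$, expert 2 |
|---|---|---|---|---|
| ex ante | 25 | 27.5 | 24 | 26 |
| given $E$ | 15 | 20 | 16 | 16 |
| given $E^c$ | 40 | 35 | 36 | 36 |

Today the DM chooses $f$. Tomorrow the precautionary rule strictly prefers $g$ in both events, since $16>15$ and $36>35$. Yet $\mathcal C=\{P\}$ is already rectangular.

## 4 Axioms and main result

Fix a board $\Phi$ with unanimity rule $\succsim^*$. Following BFS, the revised rule $\succsim^{**}$ must leave every original expert her veto.

**Prudence.** If $f\succsim^{**}g$, then $f\succsim^*g$.

**Definition 1.** A *reassessment* of $\succsim^*$ is an objective preference that satisfies Prudence and has a dynamically consistent precautionary completion. A reassessment $\succsim^{**}$ is *minimal* if, for every reassessment $\succsim'$:

(a) $f\succsim'\delta_z$ implies $f\succsim^{**}\delta_z$, for all $f$ and $z$;

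(b) if $\succsim'$ and $\succsim^{**}$ have the same precautionary completion, then $\succsim'\,\subseteq\,\succsim^{**}$.

Condition (a) asks that every act receive the highest certainty equivalent that any reassessment can give it. Condition (b) asks that, subject to this, as many unanimous rankings as possible survive.

**Definition 2.** A utility $v$ is an *upper bound* of $\mathcal U$ if $v\trianglerighteq u$ for all $u\in\mathcal U$. The set $\mathcal U$ is *bounded* if it has an upper bound. An *envelope* of $\mathcal U$ is an upper bound $\bar u$ such that $v\trianglerighteq\bar u$ for every upper bound $v$.

By Lemma 2, every bounded set has an envelope, unique up to a positive affine transformation. The main result is the following.

**Theorem 1.** *Let $\Phi$ be a board for which $\mathcal C$ is positive.*

*(A) The precautionary completions of reassessments of $\succsim^*$ are exactly the Maxmin preferences $(v,\mathcal D)$ in which $v$ is an upper bound of $\mathcal U$ and $\mathcal D\supseteq\mathcal C$ is rectangular. In particular, a reassessment exists if and only if $\mathcal U$ is bounded.*

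*(B) If $\mathcal U$ is bounded, with envelope $\bar u$, the following are equivalent:*

*(i) $\succsim^{**}$ is a minimal reassessment of $\succsim^*$;*

*(ii) for all $f,g\in\mathcal F$, $f\succsim^{**}g$ if and only if $f\succsim^*g$ and*
$$
\sum_{i=1}^nP_0(E_i)\int\bar u(f)\,dP_i^{E_i}\ \ge\ \sum_{i=1}^nP_0(E_i)\int\bar u(g)\,dP_i^{E_i}\quad\text{for all }P_0,\dots,P_n\in\mathcal C. \tag{2}
$$
*The precautionary completion of this relation is the Maxmin preference $(\bar u,r_{\mathcal P}(\mathcal C))$. Its conditional preferences are the Maxmin preferences $(\bar u,\mathcal C^{E_i})$.*

The minimal reassessment is thus the unanimity rule of the board
$$
\Phi\ \cup\ \big(r_{\mathcal P}(\mathcal C)\times\{\bar u\}\big).
$$
Beliefs and utilities are revised separately. Final decisions depend on $\Phi$ only through $\mathcal C$ and $\mathcal U$, so it no longer matters which expert held which belief.

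The reason a single utility suffices for the new experts is the next result, which does not refer to any board.

**Theorem 2.** *Let $\succsim^{\#\#}$ be the precautionary completion of an objective preference $\succsim^{**}$. The following are equivalent:*

*(i) $\succsim^{\#\#}$ satisfies Dynamic Consistency;*

*(ii) $\succsim^{\#\#}$ is a Maxmin preference $(v,\mathcal D)$ with $\mathcal D$ rectangular.*

*In that case $\succsim^{\#\#}_E$ is the Maxmin preference $(v,\mathcal D^E)$ for each $E\in\mathcal P$.*

The idea is as follows. Take two equally good lotteries paid on $E$. Adjust the payment on $E^c$ until both resulting acts are worth $z$. Mixing with $\delta_z$ leaves both acts worth $z$, so the two lotteries remain equally good after being mixed with $\delta_z$. The adjustment may only be possible for $z$ near their common value, so this gives expected utility only locally. Most of the proof goes into extending it to all prizes and all acts.

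**Corollary 1.** *If $\mathcal C$ is positive and $\mathcal U=\{u\}$, the minimal reassessment is the Bewley preference represented by $(u,r_{\mathcal P}(\mathcal C))$.*

This is the representation in Theorem 2 of BFS, for monetary lotteries. Here it is singled out among all objective preferences, and its Bewley form is derived.

For smooth utilities, both the existence condition and the envelope are explicit.

**Corollary 2.** *Let $\mathcal C$ be positive, and let every $u\in\mathcal U$ be $C^2$ with $u'>0$. Put*
$$
A(z)=\sup_{u\in\mathcal U}\Big(-\frac{u''(z)}{u'(z)}\Big).
$$
*A reassessment exists if and only if $A$ is locally integrable. In that case one can take $\bar u'(z)=\exp\big(-\int_{z_0}^zA(t)\,dt\big)$, for any $z_0\in Z$.*

For instance, let $Z=(0,\infty)$. Suppose one expert has constant absolute risk aversion $a>0$ and another has constant relative risk aversion $\rho>0$. The new experts have the second one's risk aversion below $\rho/a$ and the first one's above it. On the other hand, a board whose constant coefficients are unbounded above has no reassessment.

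BFS characterize their revision through a Coherence axiom. Its ex-post part requires that
$$
fEg\succsim^*g\ \Longrightarrow\ fEg\succsim^{**}g\qquad\text{for all }f,g\in\mathcal F,\ E\in\mathcal P.
$$
This cannot in general be kept when utilities differ.

**Corollary 3.** *Let $\mathcal C$ be positive. If some reassessment satisfies Ex-Post Coherence, then there is a utility $v$ such that $v^{-1}(v(p))=\inf_{u\in\mathcal U}u^{-1}(u(p))$ for all $p\in X$.*

Further dates or sources of information require no further revision of utilities.

**Corollary 4.** *Suppose Definition 1 requires Dynamic Consistency for every member of a nonempty family of finite partitions, each with at least two cells. A reassessment exists if and only if $\mathcal U$ is bounded and $\mathcal C$ lies in some convex compact set that is rectangular for all these partitions. There is then a smallest such set $\mathcal R$. The unique minimal reassessment is the unanimity rule of $\Phi\cup(\mathcal R\times\{\bar u\})$.*

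Two examples close the section.

**Example 1, continued.** The envelope is
$$
\bar u(z)=\min\{4z,\ 2z+40,\ z+80\}.
$$
This follows from criterion (4) in the Appendix, because $\bar u$ is an affine transformation of $u_1$ below $40$ and of $u_2$ above $20$. The minimal reassessment adds the single expert $(P,\bar u)$. She values $f$ at $22.5$ and $g$ at $24$, so $g$ is now chosen today. Her conditional values of $f$ are $15$ and $35$, so $g$ is also chosen tomorrow.

No reassessment satisfies Ex-Post Coherence here. The original board's lowest certainty equivalent of $\frac12p+\frac12q$ is $25$. Replacing $p$ and $q$ by their lowest certainty equivalents reduces it to $22.5$. No single utility $v$ does this, so Corollary 3 applies.

**Example 2.** Even with a common utility, the ex-ante part of Coherence in the April 2020 version of BFS needs a repair. That axiom preserves comparisons between constant acts and bets on a single cell, so it restricts only the range of each $P(E_i)$.

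Let $S$ have three states, let $\mathcal P$ consist of the singletons, and let $\mathcal C$ be the segment from $(0.2,0.2,0.6)$ to $(0.4,0.4,0.2)$. Then $r_{\mathcal P}(\mathcal C)=\mathcal C$. Add the point $(0.2,0.4,0.4)\notin\mathcal C$ and take the convex hull. This changes none of the three ranges and none of the updates. Hence the rectangular hull does not give the most incomplete Bewley preference satisfying their Coherence and Prudence, contrary to their Theorem 2.

Their argument is restored if the axiom is imposed on all pairs of acts that are constant on cells. (I have not checked the axiom's wording in the journal version.) Corollary 1 obtains their formula without it.

## 5 Conclusion

When experts differ in risk attitude, rectangular beliefs are not enough to make precautionary choice dynamically consistent. Within the class of rules studied here, the DM must also decide with one utility that is at least as risk averse as every expert's. When such a utility exists, the minimal revision combines the least risk averse one with the rectangular hull of the beliefs. When none exists, no revision in the class succeeds.

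## 6 Appendix

Call a complete, transitive relation on a convex set *mixture continuous* if the sets $\{\lambda:\lambda f+(1-\lambda)g\succsim h\}$ and $\{\lambda:h\succsim\lambda f+(1-\lambda)g\}$ are always closed in $[0,1]$. Three known results are used.

**(HM)** Herstein and Milnor [13]. Suppose a mixture continuous relation satisfies $p\sim p'\Rightarrow\frac12p+\frac12q\sim\frac12p'+\frac12q$. Then it has an affine representation, unique up to a positive affine transformation.

**(GS)** Gilboa and Schmeidler [12]. Suppose a nontrivial mixture continuous relation on $\mathcal F$ satisfies Monotonicity, Independence for constant $h$, and $f\sim g\Rightarrow\lambda f+(1-\lambda)g\succsim f$. Then it is represented by $\min_{Q\in\mathcal D}\int w(f)\,dQ$, where $w$ is affine on $X$ and $\mathcal D$ is a unique nonempty convex compact set.

**(Sep)** If $\mathcal D\subseteq\Delta$ is convex and compact and $P\in\Delta\setminus\mathcal D$, there is a simple measurable $\xi:S\to\mathbb R$ with $\int\xi\,dP<0\le\int\xi\,dQ$ for all $Q\in\mathcal D$. This is the separation theorem.

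### Hulls and envelopes

The first lemma collects standard facts; compare [6] and Lemma 2 of BFS.

**Lemma 1.** *Let $\mathcal D$ be nonempty, convex, compact and positive. Then $r_{\mathcal P}(\mathcal D)$ is convex and compact, and it is the smallest rectangular set containing $\mathcal D$. It has the same sets of updates as $\mathcal D$. For every simple $\xi$,*
$$
\min_{Q\in r_{\mathcal P}(\mathcal D)}\int\xi\,dQ=\min_{P_0\in\mathcal D}\sum_iP_0(E_i)\min_{P\in\mathcal D}\int\xi\,dP^{E_i}. \tag{3}
$$

*Proof.* A probability $Q$ lies in $r_{\mathcal P}(\mathcal D)$ exactly when it agrees on $\mathcal P$ with some member of $\mathcal D$ and $Q^{E_i}\in\mathcal D^{E_i}$ for all $i$. So the hull contains $\mathcal D$, has the same marginals and updates, and is rectangular. It is the smallest such set because $r_{\mathcal P}$ preserves inclusion.

Updating maps segments onto segments, so each $\mathcal D^{E_i}$ is convex and the two conditions survive mixing. The hull is a continuous image of $\mathcal D^{n+1}$, hence compact. Formula (3) holds because $P_0,\dots,P_n$ are chosen independently. ∎

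Call a utility *regular* if its right derivative $u'_+$ exists and is finite and positive everywhere. Put $\ell_u=\log u'_+$. For regular $u$ and $v$, the right derivative of $u\circ v^{-1}$ is $(u'_+/v'_+)\circ v^{-1}$. A continuous function with a finite right derivative is convex exactly when that derivative is nondecreasing. Therefore
$$
v\trianglerighteq u\iff\ell_u-\ell_v\text{ is nondecreasing}. \tag{4}
$$
If $u$ is regular and $v\trianglerighteq u$, then $v$ is regular too, because $v\circ u^{-1}$ is concave and strictly increasing on an open interval.

**Lemma 2.** *Every nonempty bounded set $\mathcal U$ has an envelope, unique up to a positive affine transformation.*

*Proof.* Relabeling prizes by an increasing homeomorphism preserves $\trianglerighteq$, so assume that the identity is an upper bound. Every $u\in\mathcal U$ is then convex and regular, and $\ell_u$ is nondecreasing and right-continuous. For $s<t$ define
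$$
L(s,t)=\inf\sum_{j=1}^J\big(\ell_{u_j}(t_j)-\ell_{u_j}(t_{j-1})\big),
$$
where the infimum is over subdivisions $s=t_0<\dots<t_J=t$ and choices $u_j\in\mathcal U$.

Subdivisions can be concatenated, and a point can be inserted without changing the sum. So $L$ is additive over adjacent intervals, and $L(s,t)=\ell(t)-\ell(s)$ for some function $\ell$. For each $u\in\mathcal U$ we have $0\le L(s,t)\le\ell_u(t)-\ell_u(s)$. Hence $\ell$ is nondecreasing and right-continuous, and $\ell_u-\ell$ is nondecreasing.

Let $\bar u$ be an indefinite integral of $e^\ell$. Then $\ell_{\bar u}=\ell$, and $\bar u$ is an upper bound by (4). If $v$ is any upper bound, (4) shows that every sum defining $L(s,t)$ is at least $\ell_v(t)-\ell_v(s)$. Thus $\ell-\ell_v$ is nondecreasing and $v\trianglerighteq\bar u$.

Two envelopes are increasing convex transformations of each other, so they are affine transformations of each other. ∎

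**Lemma 3.** *Let $\succsim^\#$ be the Maxmin preference $(v,\mathcal D)$, and let $(P,u)$ be an expert. The implication*
$$
f\succsim^\#\delta_z\ \Longrightarrow\ \int u(f)\,dP\ge u(z)
$$
*holds for all $f$ and $z$ if and only if $v\trianglerighteq u$ and $P\in\mathcal D$.*

*Proof.* Put $\varphi=u\circ v^{-1}$. If $\varphi$ is convex, $P\in\mathcal D$ and $f\succsim^\#\delta_z$, Jensen's inequality gives
$$
\int u(f)\,dP\ge\varphi\Big(\int v(f)\,dP\Big)\ge u(z).
$$

Conversely, apply the implication to two-prize lotteries $p$ with $z=v^{-1}(v(p))$. This shows that $\varphi$ is convex. It is also strictly increasing, so it has a positive derivative at some point $t=v(z)$. Suppose $P\notin\mathcal D$, and take $\xi$ from (Sep). For small $\varepsilon>0$, let $f$ pay the prize $v^{-1}(t+\varepsilon\xi(s))$ in state $s$. Then $f\succsim^\#\delta_z$, but
$$
\int u(f)\,dP=u(z)+\varepsilon\varphi'(t)\int\xi\,dP+o(\varepsilon)<u(z),
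$$
a contradiction. ∎

### Consequences of Dynamic Consistency

Let $\succsim^{\#\#}$ be the precautionary completion of an objective preference $\succsim^{**}$. By Independence and transitivity, comparisons can be mixed: if $f\succsim^{**}g$ and $f'\succsim^{**}g'$, then $\lambda f+(1-\lambda)f'\succsim^{**}\lambda g+(1-\lambda)g'$. With Monotonicity, an act with prizes in $[a,b]$ therefore satisfies $\delta_b\succsim^{**}f\succsim^{**}\delta_a$.

By continuity and connectedness of $[a,b]$, there is a unique prize $V(f)\in[a,b]$ with $f\sim^{\#\#}\delta_{V(f)}$. The function $V$ represents $\succsim^{\#\#}$. Its upper and lower level sets are closed under limits, so $f_k\to f$ implies $V(f_k)\to V(f)$. By Consistency and (1),
$$
f\succsim^{**}g\ \Rightarrow\ V(f)\ge V(g),\qquad\quad V(f)\ge z\iff f\succsim^{**}\delta_z. \tag{5}
$$

As in Dubra, Maccheroni and Ok [5], regard lotteries as signed measures and put
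$$
K=\{t(f-g):t>0,\ f\succsim^{**}g\}.
$$
For $\mathbf x\in Z^n$, let $f_{\mathbf x}$ pay $\delta_{x_i}$ on $E_i$, and put $M(\mathbf x)=V(f_{\mathbf x})$. The function $M$ is continuous, and $M(z\mathbf 1)=z$, where $\mathbf 1=(1,\dots,1)$.

In Lemmas 4–8, $\succsim^{\#\#}$ is assumed to satisfy Dynamic Consistency.

**Lemma 4.**

*(a) $K$ is a convex cone. For acts $f$ and $g$, $f-g\in K$ if and only if $f\succsim^{**}g$.*

*(b) If $V(f)=z$, then $V(\lambda f+(1-\lambda)\delta_z)=z$ for all $\lambda\in[0,1]$.*

*(c) $M$ is strictly increasing in each coordinate. Each $\succsim^{\#\#}_{E_i}$ has a continuous certainty equivalent $V_i(f)$, which depends only on the restriction of $f$ to $E_i$, and*
$$
V(f)=M(V_1(f),\dots,V_n(f)).
$$

*(d) If $f(s)\succsim^{**}g(s)$ for all $s$, then $V_i(f)\ge V_i(g)$. Moreover $V_i=V$ on $X$.*

*Proof.* (a) The cone is convex because comparisons can be mixed. Suppose $f-g=t(f'-g')$ with $f'\succsim^{**}g'$. Then
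$$
\frac{f+tg'}{1+t}=\frac{g+tf'}{1+t}\ \succsim^{**}\ \frac{g+tg'}{1+t},
$$
and Independence gives $f\succsim^{**}g$. The converse holds by definition.

(b) By (5), $f\succsim^{**}\delta_z$. Hence $f\succsim^{**}\lambda f+(1-\lambda)\delta_z\succsim^{**}\delta_z$, and (5) applies again.

(c) Write $E=E_i$. Dynamic Consistency makes acts that agree on $E$ conditionally indifferent. By transitivity, for every $h$,
$$
f\succsim^{\#\#}_Eg\iff fEh\succsim^{\#\#}_EgEh\iff V(fEh)\ge V(gEh).
$$
Thus $M$ is strictly increasing in each coordinate. Likewise the continuous map $z\mapsto V(\delta_zEh)$ is strictly increasing. By Monotonicity and the intermediate value theorem, its range contains $V(fEh)$. Applying its continuous inverse to $V(fEh)$ gives $V_i(f)$. Replacing $f$ by $\delta_{V_i(f)}$ on one cell at a time proves the formula.

(d) The first claim follows from $fE_ih\succsim^{**}gE_ih$. For $p\in X$ we have $p\succsim^{**}\delta_{V(p)}$, so $V_i(p)\ge V(p)$ for all $i$. A strict inequality for some $i$ would give $V(p)=M(V_1(p),\dots,V_n(p))>V(p)$. ∎

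For a cell $E=E_i$, write $W(x,y)=V(\delta_xE\delta_y)$. Since $n\ge2$, this function is strictly increasing in both variables. By Lemma 4,
$$
V(fEq)=W(V_i(f),V(q))\qquad\text{for all }f\in\mathcal F,\ q\in X. \tag{6}
$$
Let $X(N)$ denote the set of lotteries supported in an interval $N$.

**Lemma 5.** *There is a utility $v$ such that every prize lies in an open interval $N$ with $V(p)=v^{-1}(v(p))$ for all $p\in X(N)$.*

*Proof.* Fix a cell $E$ and prizes $y_-<z_0<y_+$. Then $W(z_0,y_-)<z_0<W(z_0,y_+)$. By continuity there is an open interval $N\ni z_0$ such that $W(x,y_-)<z<W(x,y_+)$ for all $x,z\in N$.

Let $p,p'\in X(N)$ have the same value $x$, which lies in $N$, and let $z\in N$. Choose $y$ with $W(x,y)=z$. By (6), both $pE\delta_y$ and $p'E\delta_y$ have value $z$. Put $y'=V(\lambda\delta_y+(1-\lambda)\delta_z)$. Lemma 4(b) and (6) give
$$
W\big(V(\lambda p+(1-\lambda)\delta_z),y'\big)=z=W\big(V(\lambda p'+(1-\lambda)\delta_z),y'\big).
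$$
Since $W$ is strictly increasing, indifference on $X(N)$ is preserved by mixing with any prize in $N$. Mixing with a lottery in $X(N)$ is a finite succession of such operations.

By (HM), the order on $X(N)$ is represented by the expectation of a strictly increasing function $v_N$. Every lottery in $X(N)$ has a certainty equivalent in $N$, so $v_N(N)$ is an interval and $v_N$ is continuous.

The same representation holds on subintervals. By compactness of closed bounded subintervals of $Z$, we can therefore cover $Z$ by a chain $(N_k)_{k\in\mathbb Z}$ of such intervals in which exactly the consecutive ones overlap. On each overlap the two functions differ by a positive affine transformation. Rescaling them successively, starting from $N_0$, produces one utility $v$ on $Z$. ∎

Until the end of the proof that (i) implies (ii) in Theorem 2, relabel each prize $z$ as $v(z)$. The new prize set is again an open interval, and all hypotheses are preserved. Let $m(p)$ be the mean of $p$. Call an open interval $N$ *small* if $V=m$ on $X(N)$. By Lemma 5, the small intervals cover $Z$.

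**Lemma 6.** *There is a nonempty compact convex set $\Pi$ of strictly positive probability vectors such that, for every small interval $N$,*
$$
M(\mathbf x)=\min_{\pi\in\Pi}\pi\cdot\mathbf x\qquad\text{for all }\mathbf x\in N^n.
$$

*Proof.* Let $\mathbf x,\mathbf y\in N^n$. By Lemma 4(c,d), the act $\lambda f_{\mathbf x}+(1-\lambda)f_{\mathbf y}$ has value $M(\lambda\mathbf x+(1-\lambda)\mathbf y)$. By (5) and mixing,
$$
\lambda f_{\mathbf x}+(1-\lambda)f_{\mathbf y}\ \succsim^{**}\ \lambda\delta_{M(\mathbf x)}+(1-\lambda)\delta_{M(\mathbf y)}.
$$
The right side has value $\lambda M(\mathbf x)+(1-\lambda)M(\mathbf y)$. So $M$ is concave on $N^n$.

Let $\Pi_z$ be its superdifferential at $z\mathbf 1$. This set is nonempty, compact and convex, and it depends only on the values of $M$ near $z\mathbf 1$. Since $M(t\mathbf 1)=t$, the coordinates of each $\pi\in\Pi_z$ sum to one. Consequently
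$$
\Pi_z=\Big\{\pi:\ \sum_i\pi_i=1,\ \ M(\mathbf x)\le\pi\cdot\mathbf x\text{ for all }\mathbf x\in N^n\Big\}.
$$
This is the same set for all $z\in N$. As $Z$ is connected, it is one set $\Pi$ throughout. Its members are strictly positive because $M$ is strictly increasing in each coordinate.

Finally, let $\mathbf x\in N^n$ and $z=M(\mathbf x)$. By Lemma 4(b), $M$ is constant on the segment from $z\mathbf 1$ to $\mathbf x$. Its directional derivative at $z\mathbf 1$ along this segment is $\min_{\pi\in\Pi}\pi\cdot(\mathbf x-z\mathbf 1)$, which must therefore be zero. ∎

Fix a cell $E=E_i$, and put $\alpha=\min_\Pi\pi_i$ and $\beta=\max_\Pi\pi_i$. Then $0<\alpha\le\beta<1$. Whenever $x$ and $y$ lie in a common small interval,
$$
W(x,y)=\min\{\alpha x+(1-\alpha)y,\ \beta x+(1-\beta)y\}. \tag{7}
$$
The minimum is attained by $\alpha$ if $x\ge y$ and by $\beta$ if $x\le y$.

**Lemma 7.** *$V(p)=m(p)$ for every $p\in X$.*

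*Proof.* Fix prizes $a<b$, and put $p_\lambda=\lambda\delta_b+(1-\lambda)\delta_a$. The function
$$
\psi(\lambda)=V(p_\lambda)-m(p_\lambda)
$$
is continuous on $[0,1]$ and vanishes at both endpoints.

For an integer $J$, let $h=(b-a)/J$, $t_j=a+jh$ and $d_j=\delta_{t_j}-\delta_{t_{j-1}}$. Apply the Lebesgue number lemma to $[a,b']$, for some prize $b'>b$. For all large $J$, each triple $t_{j-1},t_j,t_{j+1}$ with $1\le j\le J$ lies in a small interval.

*Step 1: $\psi\ge0$.* The lottery $\frac12\delta_{t_{j-1}}+\frac12\delta_{t_{j+1}}$ has value $t_j$. By (5), $d_{j+1}-d_j\in K$. Adding these gives $d_l-d_j\in K$ for $1\le j<l\le J$. Hence, for $0<k<J$,
$$
p_{k/J}-\delta_{t_k}=\frac1J\sum_{1\le j\le k<l\le J}(d_l-d_j)\in K.
$$
So $\psi(k/J)\ge0$. These points are dense as $J$ varies, and $\psi$ is continuous.

*Step 2: $\psi\le0$.* Consider the acts
$$
g_j=\big((1-\beta)\delta_{t_{j-1}}+\beta\delta_{t_j}\big)\,E\,\big(\beta\delta_{t_{j+1}}+(1-\beta)\delta_{t_j}\big).
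$$
By (6) and (7), $V(g_j)=W(t_j-(1-\beta)h,\ t_j+\beta h)=t_j$. Thus $g_j-\delta_{t_j}\in K$. This vector equals $-(1-\beta)d_j$ on $E$ and $\beta d_{j+1}$ off $E$. Summing over $j=1,\dots,J$ shows that $K$ contains the vector equal to
$$
-(1-\beta)(\delta_b-\delta_a)\ \text{ on }E,\qquad\quad \beta(\delta_{b+h}-\delta_{a+h})\ \text{ off }E. \tag{8}
$$

Fix $\lambda\in(0,1)$. Take $\varepsilon>0$ such that $\lambda_-=\lambda-(1-\beta)\varepsilon$ and $\lambda_+=\lambda+\beta\varepsilon$ lie in $[0,1]$. Put $p^h_\mu=\mu\delta_{b+h}+(1-\mu)\delta_{a+h}$. The difference $p_{\lambda_-}Ep^h_{\lambda_+}-p_\lambda Ep^h_\lambda$ is $\varepsilon$ times the vector (8). Therefore
$$
V(p_{\lambda_-}Ep^h_{\lambda_+})\ge V(p_\lambda Ep^h_\lambda).
$$
Letting $J\to\infty$ gives $W(V(p_{\lambda_-}),V(p_{\lambda_+}))\ge V(p_\lambda)$.

For small $\varepsilon$, both arguments of $W$ lie in one small interval, so (7) applies. Since $\beta\lambda_-+(1-\beta)\lambda_+=\lambda$, we obtain
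$$
\psi(\lambda)\le\beta\psi(\lambda_-)+(1-\beta)\psi(\lambda_+).
$$
If $\psi$ had a positive maximum, its largest maximizer would lie in $(0,1)$ and violate this inequality. Hence $\psi=0$.

*Step 3: arbitrary lotteries.* By (5), every two-prize lottery is now $\succsim^{**}$-preferred to its mean. Let $p$ have prizes in $[a,b]$. Merging two prizes at a time into their conditional mean gives $p\succsim^{**}\delta_{m(p)}$. Replacing each prize by the lottery on $\{a,b\}$ with that mean gives $p_\mu\succsim^{**}p$, where $m(p_\mu)=m(p)$. Therefore
$$
m(p)=V(p_\mu)\ge V(p)\ge m(p).\qquad ∎
$$

**Lemma 8.** *For all $f\in\mathcal F$, $q\in X$ and $\lambda\in(0,1)$,*
$$
V(\lambda f+(1-\lambda)q)=\lambda V(f)+(1-\lambda)m(q). \tag{9}
$$

*Proof. Step 1: the identity for $V_i$.* Fix $f$, $\lambda$ and $E=E_i$. Define the continuous function
$$
\varphi(t)=V_i(\lambda f+(1-\lambda)\delta_t),\qquad t\in Z.
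$$
Fix $t$, and let the prizes of $f$ lie in $[a,b]$. By Lemmas 4(d) and 7, $\varphi(t)=\lambda y+(1-\lambda)t$ for some $y\in[a,b]$.

For a small $\eta\ne0$, put $\theta=\alpha$ if $\eta>0$ and $\theta=\beta$ if $\eta<0$. Let $\eta'=-\theta\eta/(1-\theta)$. By (7), $W(t+\eta,t+\eta')=t$, so
$$
\delta_{t+\eta}E\delta_{t+\eta'}\succsim^{**}\delta_t.
$$
Mix both sides with $fE\delta_y$, giving that act weight $\lambda$. By (5), (6) and Lemma 7,
$$
W\big(\varphi(t+\eta),\ \varphi(t)+(1-\lambda)\eta'\big)\ \ge\ W(\varphi(t),\varphi(t))=\varphi(t).
$$
For small $|\eta|$, (7) bounds the left side from above by
$$
\theta\varphi(t+\eta)+(1-\theta)\varphi(t)-(1-\lambda)\theta\eta.
$$
Since $\theta>0$, it follows that $\varphi(t+\eta)\ge\varphi(t)+(1-\lambda)\eta$.

Thus the continuous function $\varphi(t)-(1-\lambda)t$ has a local minimum at every point. On any compact interval its set of maximizers is nonempty, closed and relatively open. So the function is constant.

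At $t=V_i(f)$, the act $fE\delta_t$ has value $t$. Lemma 4(b) and (6) give $W(\varphi(t),t)=t$, that is, $\varphi(t)=t$. This identifies the constant:
$$
V_i(\lambda f+(1-\lambda)\delta_t)=\lambda V_i(f)+(1-\lambda)t\qquad\text{for all }t\in Z.
$$
Mixing in the prizes of $q$ one at a time proves (9) with $V_i$ in place of $V$.

*Step 2: the identity for $V$.* Let $\mathbf x\in Z^n$ and $z=M(\mathbf x)$. By Lemmas 4 and 7, $M(\mu\mathbf x+(1-\mu)z\mathbf 1)=z$ for all $\mu\in(0,1)$. For small $\mu$, Lemma 6 applies and gives $\min_\Pi\pi\cdot\mathbf x=z$. So the formula of Lemma 6 holds on all of $Z^n$, and
$$
V(f)=\min_{\pi\in\Pi}\sum_i\pi_iV_i(f).
$$
Now (9) follows from Step 1. ∎

### Proofs of the main results

**Proof of Theorem 2.** *(i) implies (ii).* Keep the relabeled prizes. For an act $f$, put $\bar f(s)=\delta_{m(f(s))}$. We first show that $V(f)=V(\bar f)$.

By Lemma 7, (5) and Monotonicity, $f\succsim^{**}\bar f$. For the reverse inequality, let $q_1,\dots,q_k$ be the values of $f$, and put
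$$
q=\frac1k\sum_jq_j,\qquad\bar q=\frac1k\sum_j\delta_{m(q_j)}.
$$
At a state where $f(s)=q_l$,
$$
(\bar f(s)+kq)-(f(s)+k\bar q)=\sum_{j\ne l}\big(q_j-\delta_{m(q_j)}\big)\in K.
$$
Lemma 4(a) and Monotonicity give
$$
\frac{\bar f+kq}{k+1}\ \succsim^{**}\ \frac{f+k\bar q}{k+1}.
$$
Since $m(q)=m(\bar q)$, Lemma 8 yields $V(\bar f)\ge V(f)$.

It follows that $\succsim^{\#\#}$ satisfies Monotonicity. Indeed, if $m(f(s))\ge m(g(s))$ for all $s$, then $\bar f\succsim^{**}\bar g$, and so $V(f)\ge V(g)$. Independence for constant acts follows from Lemma 8. If $V(f)=V(g)=z$, both acts are $\succsim^{**}$-preferred to $\delta_z$, and hence so is any mixture of them.

Thus (GS) applies. Its affine function represents the same order on $X$ as $m$, so it can be taken to be $m$. We obtain
$$
V(f)=\min_{Q\in\mathcal D}\int m(f)\,dQ.
$$

For $x>y$ we have $V(\delta_xE_i\delta_y)>y$, so $\mathcal D$ is positive. Moreover $V_i(f)\ge z$ exactly when $V(fE_i\delta_z)\ge z$. Hence
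$$
V_i(f)=\min_{Q\in\mathcal D}\int m(f)\,dQ^{E_i}.
$$
By Lemma 4(c) and (3), $V(f)$ is also the minimum of $\int m(f)\,dQ$ over $r_{\mathcal P}(\mathcal D)$. Uniqueness in (GS) gives $r_{\mathcal P}(\mathcal D)=\mathcal D$. In the original labels, $m$ is the expectation of $v$. This proves (ii) and the claim about conditional preferences.

*(ii) implies (i).* By (3), the Maxmin value of an act is obtained by applying the function $\mathbf x\mapsto\min_{P\in\mathcal D}\sum_iP(E_i)x_i$ to its Maxmin values under the pairs $(v,\mathcal D^{E_i})$. This function is strictly increasing in each coordinate, because $\mathcal D$ is compact and positive. The acts $fE_ig$ and $g$ can differ only in coordinate $i$, so Dynamic Consistency follows. ∎

**Proof of Theorem 1.** *(A)* By Theorem 2, the completion of any reassessment is a Maxmin preference $(v,\mathcal D)$ with $\mathcal D$ rectangular. By (1) and Prudence, the implication in Lemma 3 holds for every expert in $\Phi$. Thus $v$ is an upper bound of $\mathcal U$, and $\mathcal D$ contains every expert's prior. Being closed and convex, $\mathcal D$ contains $\mathcal C$.

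Conversely, take such a pair $(v,\mathcal D)$, and consider the unanimity rule of $\Phi\cup(\mathcal D\times\{v\})$. It is an objective preference satisfying Prudence. The Maxmin preference $(v,\mathcal D)$ is continuous and satisfies Consistency with respect to it. If the Maxmin preference weakly prefers $f$ to $\delta_z$, then by Lemma 3 so does every member of the enlarged board. This is Default to Certainty. Dynamic Consistency follows from Theorem 2.

By Lemma 1, one can always take $\mathcal D=r_{\mathcal P}(\mathcal C)$. So a reassessment exists exactly when $\mathcal U$ is bounded.

*(B)* Let $\succsim^\circ$ be the relation in (ii). It is the unanimity rule of $\Phi\cup(r_{\mathcal P}(\mathcal C)\times\{\bar u\})$. By the proof of (A), it is a reassessment whose completion is $(\bar u,r_{\mathcal P}(\mathcal C))$. The conditional preferences are given by Theorem 2 and Lemma 1.

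Let $\succsim'$ be any reassessment, with completion $(v,\mathcal D)$. By (A), Definition 2 and Lemma 1, $v\trianglerighteq\bar u$ and $\mathcal D\supseteq r_{\mathcal P}(\mathcal C)$. Lemma 3 therefore applies to every expert behind $\succsim^\circ$. Hence $f\succsim'\delta_z$ implies $f\succsim^\circ\delta_z$, which is condition (a).

For condition (b), the argument is the one that identifies the unambiguous part of a Maxmin preference; see [10]. Suppose $\succsim'$ has completion $(\bar u,r_{\mathcal P}(\mathcal C))$, and let $f\succsim'g$. Fix $t\in\bar u(Z)$. Since $\bar u(Z)$ is open, for small $\lambda>0$ there is an act $h$ with $\lambda\bar u(g)+(1-\lambda)\bar u(h)=t$ in every state. Independence and Consistency give
$$
t+\lambda\min_{Q\in r_{\mathcal P}(\mathcal C)}\int\big(\bar u(f)-\bar u(g)\big)\,dQ\ \ge\ t.
$$
This is (2). Prudence gives $f\succsim^*g$, so $f\succsim^\circ g$. Thus $\succsim^\circ$ is minimal.

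Finally, by (a) and (1), any two minimal reassessments assign the same certainty equivalents and so have the same completion. By (b) they coincide. ∎

**Proof of Corollary 1.** Here $\bar u=u$. Since $\mathcal C\subseteq r_{\mathcal P}(\mathcal C)$, condition (2) already implies $f\succsim^*g$. ∎

**Proof of Corollary 2.** Write $A_u=-u''/u'$. If $A$ is locally integrable, the stated formula defines an upper bound, by (4).

Conversely, let $v$ be any upper bound. It is regular, and (4) gives
$$
\ell_v(s)-\ell_v(t)\ge\int_s^tA_u\qquad\text{for all }s<t\text{ and }u\in\mathcal U.
$$
Apply this on the pieces of finer and finer subdivisions of $[s,t]$. By uniform continuity, the inequality also holds with $A_u$ replaced by the maximum of finitely many such functions.

The continuous functions on $Z$ form a separable metrizable space under locally uniform convergence, so $A$ is the supremum of a countable subfamily. Monotone convergence gives $\ell_v(s)-\ell_v(t)\ge\int_s^tA$. As $A$ is bounded below by a continuous function, it is locally integrable. By (4), $v$ is more risk averse than the stated utility, which is therefore the envelope. Theorem 1 completes the proof. ∎

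**Proof of Corollary 3.** Let $(v,\mathcal D)$ be the completion of the reassessment, and fix $E\in\mathcal P$. If $u(p)\ge u(z)$ for all $u\in\mathcal U$, then $pE\delta_z\succsim^*\delta_z$. Ex-Post Coherence, Consistency and positivity of $\mathcal D$ give $v(p)\ge v(z)$. Conversely, $v(p)\ge v(z)$ implies $u(p)\ge u(z)$ for all $u\in\mathcal U$, by Jensen's inequality. So the two certainty equivalents coincide. ∎

**Proof of Corollary 4.** A Maxmin preference determines its set of priors uniquely. Applying Theorem 2 to each partition, the proof of Theorem 1(A) therefore describes the completions as before, with $\mathcal D$ rectangular for every partition.

If such sets $\mathcal D\supseteq\mathcal C$ exist, let $\mathcal R$ be their intersection. It is convex and compact, and it contains $\mathcal C$. For each partition $\mathcal P$ and each such $\mathcal D$, the set $\mathcal R$ is positive and $r_{\mathcal P}(\mathcal R)\subseteq r_{\mathcal P}(\mathcal D)=\mathcal D$. So $\mathcal R$ is itself rectangular for every partition. The proof of minimality and uniqueness in Theorem 1(B) now applies with $\mathcal R$ in place of $r_{\mathcal P}(\mathcal C)$. ∎
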